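# Exactness and Dominance of Bounds for Multilinear Monomials over Arbitrary Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the four schemes of Ryoo and Sahinidis for bounding a product of $p$ variables. For every box, every grouping of the factors and $p\ge3$, we determine the largest distance from the recursive arithmetic interval bounds to the envelopes within a factor $p-2$. We characterize all cases in which one of the four schemes yields an envelope. For nonnegative boxes, we give a closed formula that approximates the convex envelope within a sharp factor depending on the bound ratios but not on $p$. We also settle the three conjectures of Ryoo and Sahinidis. The first holds for $p\ge3$ on positive boxes with equal bound ratios, but not on all positive boxes. Each part of the second is false, although the last part holds for $p\ge200$. The third holds exactly when $p\le3$.

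**Key words:** Convex envelopes, Multilinear monomials, Arithmetic intervals, Recursive McCormick relaxation

## 1. Introduction

The subject of this paper is the monomial

$$\varphi(y):=\prod_{j=1}^p y_j,\qquad y\in B:=\prod_{j=1}^p[l_j,u_j],$$

where $p\ge2$ and $l_j<u_j$. Relaxations of multilinear programs are commonly assembled from bounds on such terms. Since branching changes $B$, the quality of these bounds matters on all boxes.

For $p=2$, the inequalities of McCormick [10] give both envelopes, as shown by Al-Khayyal and Falk [2]. Crama [5] obtains the envelopes over $[0,1]^p$, and Meyer and Floudas [11, 12] treat $p=3$. The concave envelope is known on all nonnegative boxes [3, 18]. The convex hull of the graph is known for boxes with a constant ratio $u_j/l_j$ and for boxes symmetric about the origin (cf. [1]). Recently, Lee, Skipper and Speakman [8] described it for nonnegative boxes with at most one positive lower bound.

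Building on Hamed [7], Ryoo and Sahinidis [14] compare four bounding schemes: arithmetic intervals (`AI`), recursive arithmetic intervals (`rAI`, now usually called recursive McCormick), logarithmic transformation (`Loga`), and exponent transformation (`Expo`). When all lower bounds are zero, they prove that `rAI` gives both envelopes and that `AI` gives the concave envelope. They leave the comparison on general boxes as three conjectures. Luedtke, Namazifar and Linderoth [9] prove that `rAI` is also exact on symmetric boxes and give examples in which it is not exact. The effect of the grouping is studied by Speakman and Lee [15] for $p=3$ and by Cafieri, Lee and Liberti [4] for $p=4$.

For general $p$, the exactness results of [9, 14] are sufficient conditions for special boxes. Our main result is a two-sided estimate of the distance from `rAI` to either envelope, valid for every box and grouping (Theorem 1). It gives a necessary and sufficient condition for exactness (Theorem 2), and Theorems 3 and 4 decide exactness for the other three schemes. Theorem 5 extends the convex envelope formula from $[0,1]^p$ to every nonnegative box, up to a factor that depends only on the smallest positive ratio $l_j/u_j$. On $[1,2]^p$ this factor is below $1.062$, whereas `rAI` loses a factor exponential in $p$. Theorems 6–8 settle the conjectures of [14].

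Section 2 specifies the schemes, Section 3 contains the results and proofs, and Section 4 concludes.

## 2. Bounding Schemes

Let $P:=\{1,\dots,p\}$. We use the following notation:

- $\varphi_J$, $B_J$: the product of the variables in $J\subseteq P$, and their box;
- $\underline\varphi_\bullet$, $\overline\varphi_\bullet$: the lower and upper bounds produced by Scheme $\bullet$;
- $conv_f$, $conc_f$: the convex and concave envelopes of $f$.

It is standard (cf. [13]) that

$$conv_\varphi(y)=\min \mathbb E\,\varphi(Y),\qquad conc_\varphi(y)=\max \mathbb E\,\varphi(Y),\tag{1}$$

where $Y$ ranges over the random points of $B$ with mean $y$. Both extrema are attained by random vertices. Hence the envelopes restrict to the envelopes over each face of $B$, and they equal $\varphi$ on each edge.

Dividing each $y_j$ by an endpoint of largest absolute value produces the *normalized box*

$$B=\prod_{j=1}^p[r_j,1],\qquad -1\le r_j<1 .$$

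Here $r_j=0$ means that one original bound is zero, and $r_j=-1$ means that the original interval is symmetric. The envelopes, `AI` and `rAI` commute with this scaling. Lower and upper bounds change places if the product of the divisors is negative.

On a normalized box we put $t_j:=(1-y_j)/(1-r_j)\in[0,1]$. Repeated use of $(1-a)(1-b)\ge0$ gives

$$\varphi_J(y)\ge1-\sum_{j\in J}(1-y_j),\tag{2}$$

with strict inequality at interior points if $|J|\ge2$.

### 2.1. ARITHMETIC INTERVALS (AI)

Give a vertex $v$ of $B_J$ the sign $\sigma=+$ if an even number of its coordinates are upper bounds, and the sign $\sigma=-$ otherwise. Expanding $\prod_{j\in J}(y_j-v_j)$ yields

$$\varphi_J(y)=\sigma\prod_{j\in J}|y_j-v_j|+\sum_{K\subsetneq J}c_K\varphi_K(y),\qquad c_K:=-\prod_{j\in J\setminus K}(-v_j).\tag{3}$$

`AI` constructs a convex lower bound $b_J^+$ and a concave upper bound $b_J^-$ of $\varphi_J$. For $|J|\le1$, both equal $\varphi_J$. Otherwise, for a vertex $v$ of sign $\sigma$, let

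$$\psi_v:=\sum_{K\subsetneq J}c_K\,b_K^{\sigma\operatorname{sgn}c_K},$$

where terms with $c_K=0$ are omitted. Then $b_J^+$ is the maximum of $\psi_v$ over the vertices of sign $+$, and $b_J^-$ is the minimum over those of sign $-$. We set $\underline\varphi_{\mathtt{AI}}=b_P^+$ and $\overline\varphi_{\mathtt{AI}}=b_P^-$.

By (3), for $|J|\ge2$ the errors $\eta_J^\sigma:=\sigma(\varphi_J-b_J^\sigma)\ge0$ satisfy

$$\eta_J^\sigma=\min_{v\text{ of sign }\sigma}\Big\{\prod_{j\in J}|y_j-v_j|+\sum_{K\subsetneq J}|c_K|\,\eta_K^{\sigma\operatorname{sgn}c_K}\Big\}.\tag{4}$$

### 2.2. RECURSIVE ARITHMETIC INTERVALS (rAI)

A *grouping* is a rooted binary tree with leaves $1,\dots,p$. We identify each node with its set of leaves. Node $J$ carries a variable $w_J$, with $w_{\{j\}}=y_j$.

If $J$ has children $K$ and $L$, then $(w_K,w_L,w_J)$ must satisfy the four McCormick inequalities for the ranges of $\varphi_K$ and $\varphi_L$. Equivalently,

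$$(w_K,w_L,w_J)=\mathbb E\,(W_K,W_L,W_KW_L)\tag{5}$$

for some random endpoints $W_K,W_L$ of these two ranges. The bounds $\underline\varphi_{\mathtt{rAI}}(y)$ and $\overline\varphi_{\mathtt{rAI}}(y)$ are the least and greatest feasible values of $w_P$.

On a nonnegative box the two lower inequalities have nonnegative slopes. There, $\underline\varphi_{\mathtt{rAI}}$ results from substituting them recursively, as in [14].

### 2.3. LOGARITHMIC TRANSFORMATION (Loga)

On a positive box, `Loga` obtains a lower bound by replacing each logarithm in $\varphi=\exp\sum_j\log y_j$ with its secant. This commutes with positive scalings. On the normalized box,

$$\underline\varphi_{\mathtt{Loga}}(y)=\prod_{j=1}^p r_j^{t_j}.$$

### 2.4. EXPONENT TRANSFORMATION (Expo)

With $\chi(s):=\prod_js_j$, Theorem 4 of [14] can be written as

$$\varphi(y)=\frac1{2^pp!}\sum_{s\in\{-1,1\}^p}\chi(s)\,(s\cdot y)^p.\tag{6}$$

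The terms for $s$ and $-s$ coincide. `Expo` treats each term as a univariate function of $s\cdot y$ and replaces it by its convex or concave envelope over the range of $s\cdot y$. This agrees with the computation in Example 1 of [14].

## 3. Comparison of the Bounding Schemes

We begin with `rAI` on a normalized box. The range of $\varphi_K$ has the form $[r_K,1]$. Define

$$\delta_K:=\max\Big\{\frac{(c-r_K)(1-c)}{1-r_K}:\ c=\varphi_K(v),\ v\text{ a vertex of }B_K\Big\}.$$

For a node $K\ne P$ with sibling $L$, let $D_K:=\delta_K(1-r_L)$. Leaves have $D_K=0$, so at most $p-2$ of these numbers are nonzero.

**THEOREM 1.** *For every normalized box and every grouping, each of*

$$\max_{B}\,(conv_\varphi-\underline\varphi_{\mathtt{rAI}})\qquad\text{and}\qquad\max_{B}\,(\overline\varphi_{\mathtt{rAI}}-conc_\varphi)$$

*lies between $\max_{K\ne P}D_K$ and $\sum_{K\ne P}D_K$, where $K$ ranges over the nodes. In particular, for $p=3$ both equal $\max_{K\ne P}D_K$.*

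*Proof. Upper estimate.* Fix a feasible pair $(y,w)$. Let $\varepsilon_J$ be the sum of $D_K$ over the nodes strictly below $J$. We show by induction that there is a random vertex $Y_J$ of $B_J$, with mean $(y_j)_{j\in J}$, such that

$$|\mathbb E\,\varphi_J(Y_J)-w_J|\le\varepsilon_J.\tag{7}$$

For $J=P$, this and (1) give the estimate. For a leaf, (7) is clear.

Let $J$ have children $K,L$, and put $\Phi_K:=\varphi_K(Y_K)$. Round $\Phi_K$ randomly to $V_K\in\{r_K,1\}$ so that $\mathbb E[V_K\mid Y_K]=\Phi_K$. Then $V_K-\Phi_K$ has mean zero, and its positive part satisfies

$$\mathbb E\,(V_K-\Phi_K)^+=\mathbb E\,\frac{(\Phi_K-r_K)(1-\Phi_K)}{1-r_K}\le\delta_K .$$

Consequently, every random variable $U$ with values in $[r_L,1]$ satisfies

$$|\mathbb E\,(V_K-\Phi_K)U|\le D_K.\tag{8}$$

Define $\Phi_L$ and $V_L$ in the same way.

Take $W_K,W_L$ from (5). As $V_K$ and $W_K$ take values in the same two-point set, they can be coupled so that

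$$\mathbb E|V_K-W_K|=|\mathbb EV_K-w_K|\le\varepsilon_K.$$

The same holds for $L$. We now have consistent joint laws for all consecutive pairs in the list

$$Y_K,\ V_K,\ W_K,\ W_L,\ V_L,\ Y_L .$$

Realize the list as a Markov chain and set $Y_J:=(Y_K,Y_L)$. All factors lie in $[-1,1]$, so $|\mathbb EV_KV_L-w_J|\le\varepsilon_K+\varepsilon_L$. Moreover,

$$V_KV_L-\Phi_K\Phi_L=(V_K-\Phi_K)V_L+(V_L-\Phi_L)\Phi_K .$$

By (8), the mean of this difference is at most $D_K+D_L$ in absolute value. This proves (7).

*Lower estimate.* Let $K$ have sibling $L$ and parent $J$. Fix the variables in $K$ at a vertex whose product $c$ attains $\delta_K$, and write $c=\lambda+(1-\lambda)r_K$.

The union of the edges of $B_L$ is connected, so $\varphi_L$ takes every value in $[r_L,1]$ on it. Fix the variables in $L$ at a point of an edge with product $d:=\lambda r_L+1-\lambda$. Set all other variables to $1$. The resulting $y$ lies on an edge of $B$, so both envelopes equal $cd$ at $y$.

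Assign the value $z:=\lambda r_L+(1-\lambda)r_K$ to $J$ and its ancestors. Assign the true product to every other node. Condition (5) holds at $J$ because

$$(c,d,z)=\lambda(1,r_L,r_L)+(1-\lambda)(r_K,1,r_K).$$

At each proper ancestor of $J$, one child has the value $1$. The other has the value $z$, which belongs to its range because that range contains $[r_J,1]$. The assignment is therefore feasible, and

$$cd-z=\lambda(1-\lambda)(1-r_K)(1-r_L)=D_K.$$

For the concave envelope, use instead $(c,d,z)=\lambda(1,1,1)+(1-\lambda)(r_K,r_L,r_Kr_L)$, which gives $z-cd=D_K$. □

Call a node $K$ *plain* if it is a leaf, or $r_j=0$ for all $j\in K$, or $r_j=-1$ for all $j\in K$.

**THEOREM 2.** *For every box and every grouping, the following are equivalent:*

(i) $\underline\varphi_{\mathtt{rAI}}=conv_\varphi$ *on $B$;*

(ii) $\overline\varphi_{\mathtt{rAI}}=conc_\varphi$ *on $B$;*

(iii) *both children of the root are plain.*

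*Proof.* Normalize the box. By Theorem 1, each of (i) and (ii) holds exactly when $\delta_K=0$ for all nodes $K\ne P$. The condition $\delta_K=0$ says that $\varphi_K$ takes only two values at vertices.

For distinct $i,j\in K$, these values include $1,r_i,r_j$ and $r_ir_j$. Having only two values forces $r_i=r_j$ and $r_i^2\in\{r_i,1\}$, so $K$ is plain. Conversely, a plain node has $\delta_K=0$, and all its descendants are plain. □

**REMARK 1.** The case $r=0$ of Theorem 2 gives Theorems 7 and 8 of [14]. The case $r=(-1,\dots,-1)$ is the result of [9]. The hull described in [8] is obtained from `rAI` by multiplying the variable with positive lower bound last. Probabilistic convex hull proofs and gluing along common marginals are established devices (cf. [6, 17]). Theorem 1 measures the loss when the marginals do not match.

We turn to `AI`, which gives both envelopes for $p=2$.

**THEOREM 3.** *Let $p\ge3$ and let $B$ be normalized. Then*

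(i) $\overline\varphi_{\mathtt{AI}}=conc_\varphi$ *on $B$ if and only if either $r=0$, or $p=3$ and $\min_jr_j\ge0$;*

(ii) $\underline\varphi_{\mathtt{AI}}=conv_\varphi$ *on $B$ if and only if $p=3$ and $\min_jr_j=0$.*

*Proof.* Let $Y$ be a random vertex with mean $y$. The event $A_j:=\{Y_j=r_j\}$ has probability $t_j$. Relations between events are understood up to null sets. For a vertex $v$ of sign $\sigma$, (3) gives

$$\sigma\big(\mathbb E\varphi(Y)-\psi_v(y)\big)=\mathbb E\prod_j|Y_j-v_j|+\sum_{K\subsetneq P}\sigma c_K\big(\mathbb E\varphi_K(Y)-b_K^{\sigma\operatorname{sgn}c_K}(y)\big).$$

All terms on the right are nonnegative. Suppose that $b_P^\sigma$ equals the corresponding envelope at $y$, and let $Y$ be any random vertex attaining that envelope in (1). Then some $v$ of sign $\sigma$ satisfies:

(a) the vertex opposite to $v$ has probability zero;

(b) for all $K\subsetneq P$, $\mathbb E\varphi_K(Y)$ equals $conv_{\varphi_K}(y)$ if $\sigma c_K>0$, and $conc_{\varphi_K}(y)$ if $\sigma c_K<0$.

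For $p=3$, the bounds $b_K^\pm$ with $K\subsetneq P$ are envelopes. In that case, any pair $Y,v$ satisfying (a) and (b) conversely proves exactness at $y$.

The mean of $Y_iY_j$ increases strictly with $\Pr(A_i\cap A_j)$. It is maximal exactly when $A_i,A_j$ are *nested*. It is minimal exactly when they are *opposed*, meaning that they are disjoint or cover the sample space. For $p=3$ and $\{i,j,k\}=P$ we have $c_{\{i,j\}}=v_k$. Thus (b) says that $A_i,A_j$ are opposed if $\sigma v_k>0$ and nested if $\sigma v_k<0$.

*Case 1: $p=3$, $\sigma=-$.* Let $r\ge0$. After relabeling, we may take $A_1\supseteq A_2\supseteq A_3$. Then $v=(r_1,r_2,1)$ satisfies (a) and (b).

Now let $r_1<0$, and suppose that the bound is exact at $t=(0.4,0.3,0.3)$. If $v=(1,1,1)$, all pairs are nested, which contradicts (a). Otherwise $v_k=1$, $v_i=r_i$ and $v_j=r_j$. Then $A_i,A_j$ are nested, and (a) gives $A_k\subseteq A_i\cup A_j$. This forces $k\ne1$ and $A_2,A_3\subseteq A_1$. Since $v_1<0$, the events $A_2,A_3$ are opposed, hence disjoint. This would require $0.6\le0.4$.

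*Case 2: $p=3$, $\sigma=+$.* Let $r_3=0$ and $r_1,r_2\ge0$. If $\sum_jt_j\le1$, use disjoint events and $v=(1,1,0)$.

If $\sum_jt_j>1$, use $v=r$ and the sample space $[0,1]$. Put $A_1=[0,t_1]$ and $A_3=[1-t_3,1]$. Put $A_2=[0,t_2]$ if $t_2+t_3\ge1$, and $A_2=[1-t_3-t_2,1-t_3]$ otherwise. The three events cover $[0,1]$, and each of $A_1,A_2$ is opposed to $A_3$. Hence (a) and (b) hold.

Conversely, suppose that the bound is exact at $t=(0.4,0.4,0.4)$. At this point opposed events are disjoint, and the three events cannot be pairwise disjoint. If $v_i=v_j=1$, then $A_k$ is disjoint from $A_i$ and $A_j$, while (a) gives $A_i\cap A_j\subseteq A_k$. The events would then be pairwise disjoint.

Hence $v=r$, and by (a) the events cover the sample space. If some $r_k<0$, two events are nested and the union has probability at most $0.8$. If all $r_k>0$, the events are pairwise disjoint. Therefore $\min_jr_j=0$.

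For $p\ge4$ we use the following observation. We have $c_{P\setminus\{j\}}=v_j$ and $c_{P\setminus\{i,j\}}=-v_iv_j$. Therefore

$$c_K\ge0\text{ whenever }2\le|K|<p\quad\Longrightarrow\quad v\text{ has at most one nonzero coordinate.}\tag{9}$$

*Case 3: $p\ge4$, $\sigma=+$.* Take an interior $y$ with $\sum_jt_j<1$, and take disjoint events $A_j$. Then $\mathbb E\varphi_K(Y)=1-\sum_{j\in K}(1-y_j)$ for every $K$. By (2), $Y$ attains $conv_\varphi(y)$, and $\mathbb E\varphi_K(Y)<conc_{\varphi_K}(y)$ for $|K|\ge2$.

If the bound were exact, (b) would give the hypothesis of (9). As $v$ has an even number of coordinates equal to $1$, we would have $v=r$. The opposite vertex has probability $1-\sum_jt_j>0$, contrary to (a).

*Case 4: $p\ge4$, $\sigma=-$.* Exactness for $r=0$ is Theorem 9 of [14]. For the converse, we first show that

$$\eta_{J\cup\{k\}}^\sigma(y)\ge\eta_J^\sigma(y)\quad\text{for both signs }\sigma,\text{ if }k\notin J\text{ and }y_k=1.\tag{10}$$

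We use induction on $|J|$, the case $|J|\le1$ being trivial. Consider the expression in braces in (4) for $J\cup\{k\}$.

If $v_k=1$, its term for $K=J$ already equals $\eta_J^\sigma$. If $v_k=r_k$, let $v'$ be the restriction of $v$ to $J$. It has sign $\sigma$, and $c_{K\cup\{k\}}(v)=c_K(v')$ for $K\subsetneq J$. By induction, these terms and the product term sum to at least $\min\{1,1-r_k\}\eta_J^\sigma$. The term for $K=J$ adds at least $\max\{r_k,0\}\eta_J^\sigma$. This proves (10).

By (10), exactness is preserved when a variable is deleted. Case 1 then gives $r\ge0$. Suppose that $r_1>0$. Choose an interior $y$ with $t_1>\max_{j\ne1}t_j$, and take nested events.

Each $\varphi_K(Y)$ is a nonnegative combination of the products $\prod_{j\in I}(Y_j-r_j)$ with $I\subseteq K$. Nested events maximize the means of all these products. For $I=K$ and $|K|\ge2$, the mean is strictly larger than under independence. Hence $Y$ attains $conc_\varphi(y)$, and $\mathbb E\varphi_K(Y)>conv_{\varphi_K}(y)$ for $|K|\ge2$.

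Again (b) gives the hypothesis of (9). Since $v$ has sign $-$ and $r_1>0$, we get $v=(1,0,\dots,0)$. The opposite vertex has probability $t_1-\max_{j\ne1}t_j>0$, contrary to (a). □

**THEOREM 4.** *For $p\ge2$, `Loga` gives the convex envelope on no positive box, and `Expo` gives neither envelope on any box.*

*Proof.* The envelopes equal $\varphi$ on edges, while $\underline\varphi_{\mathtt{Loga}}<\varphi$ in the relative interior of every edge.

Suppose that $\underline\varphi_{\mathtt{Expo}}=\varphi$ on an edge. Every term of (6) then equals its convex underestimator on that edge, and so is convex there. Since their sum is affine, every term is affine. This is impossible, because each term has degree $p$ along the edge. The upper bound is treated in the same way. □

Although never exact, `Loga` can be combined with the formula for the unit hypercube to give a guarantee on all nonnegative boxes. For $0<r<1$, Specht's ratio [16] is

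$$S(r):=\max_{0\le x\le1}\frac{1-x+xr}{r^x}=\frac{(r-1)\,r^{1/(r-1)}}{e\log r}.$$

It is nonincreasing in $r$, as is the maximand for each fixed $x$.

Let $B$ be normalized with $r\ge0$, and let $Z\subseteq P$ contain every $j$ with $r_j=0$. Put $\lambda:=1-\sum_{j\in Z}t_j$ and

$$F(y):=\begin{cases}\lambda\displaystyle\prod_{j\notin Z}r_j^{\min\{1,\,t_j/\lambda\}},&\lambda>0,\\[2mm]0,&\lambda\le0.\end{cases}$$

Let $S:=\max_{j\notin Z}S(r_j)$ and $\rho:=\max_{j\in Z}r_j$. If the index set is empty, take $S=1$ or $\rho=0$, respectively.

**THEOREM 5.** *On a nonnegative normalized box, $F$ is convex and*

$$F\le conv_\varphi\le S\,F+\rho .$$

*For $Z=\{j:r_j=0\}$ we have $F\le conv_\varphi\le S\,F$, and $S$ is the least valid factor on each such box.*

*Proof.* Let $\mathcal X:=\{0,1\}^Z\times[0,1]^{P\setminus Z}$. For $x\in\mathcal X$, put $g(x):=\prod_{j\notin Z}r_j^{x_j}$ if $x_j=0$ for all $j\in Z$, and $g(x):=0$ otherwise. We claim that

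$$F(y)=\min\{\mathbb E\,g(X):\ X\in\mathcal X,\ \mathbb EX=t\}.\tag{11}$$

Let $A$ be the event that $X_j=0$ for all $j\in Z$. If $\lambda\le0$, the events $\{X_j=1\}$, $j\in Z$, can be made to cover the sample space. Both sides of (11) then vanish.

Let $\lambda>0$. Any feasible $X$ has $\Pr(A)\ge\lambda$. Using auxiliary randomization, choose $A'\subseteq A$ of probability $\lambda$. Then $\mathbb E[X_j\mid A']\le\tau_j:=\min\{1,t_j/\lambda\}$. Jensen's inequality gives

$$\mathbb E\,g(X)\ge\lambda\prod_{j\notin Z}r_j^{\mathbb E[X_j\mid A']}\ge F(y).$$

To attain equality, make the events $\{X_j=1\}$, $j\in Z$, disjoint. For $j\notin Z$, put $X_j=\tau_j$ on $A$. If $\lambda<1$, put $X_j=(t_j-\lambda)^+/(1-\lambda)$ outside $A$. This proves (11).

Mixing distributions in (11) shows that $F$ is convex. Associate with $x$ the point $y(x)\in B$ with coordinates $1-(1-r_j)x_j$. For binary $x$ we have $g(x)\le\varphi(y(x))$, so (1) and (11) give $F\le conv_\varphi$.

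For the other inequality, start from the minimizer just constructed. When $\lambda>0$, the vector $\tau$ lies in the polytope

$$\Big\{x\in[0,1]^{P\setminus Z}:\ \sum_{j\notin Z} x_j\log r_j=\sum_{j\notin Z}\tau_j\log r_j\Big\}.$$

Each vertex of this polytope has at most one fractional coordinate. On $A$, replace $\tau$ by a random vertex with mean $\tau$. This changes neither $\mathbb EX$ nor $g(X)$.

Now $\varphi(y(X))\le S\,g(X)$ on $A$, because the two products differ in at most one factor. Outside $A$ we have $\varphi(y(X))\le\rho$. Taking means and using (1) gives $conv_\varphi(y)\le SF(y)+\rho$.

Finally, let $j\notin Z$, and consider the edge on which all other variables equal $1$. There $conv_\varphi/F=(1-t_j+t_jr_j)/r_j^{t_j}$, whose maximum is $S(r_j)$. □

**REMARK 2.** For $r=0$, Theorem 5 is the exact formula $conv_\varphi=\max\{0,\sum_jy_j-p+1\}$. For $Z=\emptyset$, we have $F=\underline\varphi_{\mathtt{Loga}}$. Thus `Loga` is within the factor $S(1/2)=2/(e\log2)<1.062$ of the convex envelope whenever $0<l_j<u_j\le2l_j$ for all $j$, in every dimension.

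We now consider the conjectures of [14]. For positive variables, Conjecture 1 states that neither `AI` nor `rAI` is comparable with `Loga`. Conjecture 3 states that $\underline\varphi_{\mathtt{AI}}\ge\underline\varphi_{\mathtt{rAI}}$. From here on boxes need not be normalized. We write $m$ for the center of $B$ and $h_j:=(u_j-l_j)/2$.

**THEOREM 6.** *The following hold for every grouping.*

(i) *If $p\le3$ and $B$ is nonnegative, then $\underline\varphi_{\mathtt{AI}}\ge\underline\varphi_{\mathtt{rAI}}$ on $B$.*

(ii) *If $p\ge4$ and $B$ is positive, then $\underline\varphi_{\mathtt{AI}}(m)<\underline\varphi_{\mathtt{rAI}}(m)$.*

(iii) *If $p\ge3$ and $B$ is positive with all ratios $u_j/l_j$ equal, then $\underline\varphi_{\mathtt{Loga}}$ exceeds both $\underline\varphi_{\mathtt{AI}}$ and $\underline\varphi_{\mathtt{rAI}}$ at $m$. It is smaller than both in the relative interior of each edge containing $l$.*

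*Proof.* (i) The two schemes coincide for $p=2$. For $p=3$, relabel so that the grouping is $(y_1y_2)y_3$. Put $x=y-l$, $z=u-y$ and $\eta_{ij}=\min\{x_ix_j,z_iz_j\}$. The error $\varphi-\underline\varphi_{\mathtt{rAI}}$ is the smaller of

$$l_3\eta_{12}+(y_1y_2-l_1l_2)x_3\qquad\text{and}\qquad u_3\eta_{12}+(u_1u_2-y_1y_2)z_3 .$$

Taking $v=l$ and $v=(u_1,l_2,u_3)$ in (4) bounds the error of `AI` by, respectively,

$$l_3\eta_{12}+(x_1x_2+l_2x_1+l_1x_2)x_3\qquad\text{and}\qquad u_3\eta_{12}+(z_1x_2+l_2z_1+u_1z_2)z_3 .$$

These are the same two quantities.

(ii) Scale so that $l_j=1$ and $u_j=1+2h_j$. Write $[1,u_J]$ for the range of $\varphi_J$. Adding the inequalities $w_J\ge w_K+w_L-1$ gives

$$\underline\varphi_{\mathtt{rAI}}(y)\ge1+\sum_j(y_j-1).\tag{12}$$

At $y=m$, set $w_J=1+\sum_{j\in J}h_j$. Then $\lambda_J:=(w_J-1)/(u_J-1)\le1/2$. The triple $(w_K,w_L,w_J)$ is the convex combination of $(u_K,1,u_K)$, $(1,u_L,u_L)$ and $(1,1,1)$ with weights $\lambda_K$, $\lambda_L$ and $1-\lambda_K-\lambda_L$. Hence $w$ is feasible and

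$$\underline\varphi_{\mathtt{rAI}}(m)=1+\sum_jh_j.\tag{13}$$

In (4), all $|c_K|\ge1$ and $|m_j-v_j|=h_j$. It follows that $\eta_K^\pm(m)\ge\prod_{j\in K}h_j$ for $|K|\ge2$, strictly so for $|K|\ge3$. One more application of (4) gives

$$\eta_P^+(m)\ge\sum_{K\subseteq P,\ |K|\ge2}\ \prod_{j\in K}h_j=\varphi(m)-\underline\varphi_{\mathtt{rAI}}(m),\tag{14}$$

with strict inequality for $p\ge4$.

(iii) After the same scaling, all $h_j$ equal some $h>0$. By Bernoulli's inequality,

$$\underline\varphi_{\mathtt{Loga}}(m)=(1+2h)^{p/2}>1+ph.$$

Together with (13) and (14), this proves the first assertion.

On the edges containing $l$, `rAI` equals $\varphi$ by (12). So does `AI`: at a point of an edge, every $J$ with $|J|\ge2$ has a coordinate at a bound. In (4), choose $v$ to agree with that coordinate, and use another coordinate to obtain the required sign. Induction gives $\eta_J^\pm=0$. In the relative interior of an edge, `Loga` is strictly below $\varphi$. □

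By (13), at the center of $[1,2]^p$ every grouping gives $1+p/2$, while the convex envelope is at least $2^{p/2}$. The next example shows that the incomparability in (iii) does not extend to all positive boxes.

**EXAMPLE 1.** Take $B=[1,2]^2\times[1,27]$ and the grouping $(y_1y_2)y_3$. With $x:=y_1+y_2-2\in[0,2]$ and $w:=\max\{1+x,2x\}$,

$$\underline\varphi_{\mathtt{rAI}}=\max\{w+y_3-1,\ 27w+4y_3-108\},\qquad\underline\varphi_{\mathtt{Loga}}=2^x\,27^{(y_3-1)/26}.$$

In the $(x,y_3)$-plane, the linearity cells of the first function have vertices $\{0,1,2\}\times\{1,27\}$ and $(1,55/3)$. The two functions agree at the first six points. At the last, their values are $58/3$ and $18$. Convexity of `Loga` and Theorem 6(i) give $\underline\varphi_{\mathtt{AI}}\ge\underline\varphi_{\mathtt{rAI}}\ge\underline\varphi_{\mathtt{Loga}}$ throughout $B$.

Conjecture 2 of [14] states that the lower bound of `Expo` is dominated by that of `Loga` for positive variables, and by those of `AI` and `rAI` for variables of any sign. All three assertions fail.

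**THEOREM 7.** *Each of the following holds at some point of some box:*

(i) $\underline\varphi_{\mathtt{Expo}}>\underline\varphi_{\mathtt{Loga}}$, *for every $p\ge2$;*

(ii) $\underline\varphi_{\mathtt{Expo}}>\underline\varphi_{\mathtt{AI}}$, *for every $p\ge3$;*

(iii) $\underline\varphi_{\mathtt{Expo}}>\underline\varphi_{\mathtt{rAI}}$, *for $p=3$ and the grouping $(y_1y_2)y_3$.*

*Proof.* (i) Take the center of $[\varepsilon,2\varepsilon]\times[1,1+\varepsilon]^{p-1}$ and let $\varepsilon\downarrow0$. The error of `Loga` is $(3/2-\sqrt2)\varepsilon+O(\varepsilon^2)$. Each term of (6) has bounded second derivative on an interval of length $p\varepsilon$, so the error of `Expo` is $O(\varepsilon^2)$.

(ii) Take the origin of $[-1,1]^p$. By (4), $\eta_J^\pm(0)=a_{|J|}$ for $|J|\ge2$, where

$$a_k=1+\sum_{i=2}^{k-1}\binom ki a_i.$$

Thus $a_3=4$, $a_4=23$ and $a_k\ge ka_{k-1}$.

By (6), $\underline\varphi_{\mathtt{Expo}}(0)\ge-p^p/p!$. The quotient $p^p/p!$ is below $11$ for $p=4$ and grows by a factor less than $e$ at each step. This settles $p\ge4$. For $p=3$, the inequality $\theta^3\ge\frac{27}4(\theta-1)$ on $[-3,3]$ gives $\underline\varphi_{\mathtt{Expo}}(0)\ge-9/8>-4$.

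(iii) Take $B=[0,6]\times[114,120]\times[122,123]$ and $y=(6,114,122.05)$. Then $w_{\{1,2\}}=684$, with range $[0,720]$. Both lower inequalities at the root give $83448$. As $\varphi(y)=83482.2$, the error of `rAI` is $34.2$.

Identity (6) reads $24\varphi=\theta_0^3+\theta_1^3-\theta_2^3-\theta_3^3$, with the data in Table 1.

*Table 1.* The terms of `Expo` in Theorem 7(iii)

| Linear form | Range | Value at $y$ | Error of the term |
|---|---|---|---|
| $\theta_0=y_1+y_2+y_3$ | $[236,249]$ | $242.05$ | $0$ |
| $\theta_1=-y_1-y_2+y_3$ | $[-4,9]$ | $2.05$ | $0$ |
| $\theta_2=y_1-y_2+y_3$ | $[2,15]$ | $14.05$ | $355.444875$ |
| $\theta_3=-y_1+y_2+y_3$ | $[230,243]$ | $230.05$ | $455.224875$ |

The first term is convex. The second exceeds its tangent at $2.05$ by $(\theta-2.05)^2(\theta+4.1)$, which is nonnegative on $[-4,9]$. The last two terms are concave, so on a range $[\alpha,\beta]$ their error is $(\theta-\alpha)(\beta-\theta)(\alpha+\beta+\theta)$. The error of `Expo` is therefore $810.66975/24<33.78$. □

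The comparison with `rAI` is nevertheless true in high dimension, with an exponential margin.

**THEOREM 8.** *Let $p\ge200$. For every box, every grouping and every $y\in B$,*

$$\varphi(y)-\underline\varphi_{\mathtt{Expo}}(y)\ \ge\ \frac{1.2^{\,p}}{10^4\,p^{9/2}}\,\big(\varphi(y)-\underline\varphi_{\mathtt{rAI}}(y)\big).$$

*In particular, $\underline\varphi_{\mathtt{rAI}}\ge\underline\varphi_{\mathtt{Expo}}$.*

*Proof.* Let $M_j:=\max\{|l_j|,|u_j|\}$ and $G:=\max_{i<j}h_ih_j\prod_{k\ne i,j}M_k$. We first show that

$$\varphi-\underline\varphi_{\mathtt{rAI}}\le\binom p2G.\tag{15}$$

It suffices to bound $|w_P-\varphi|$ on a normalized box. By (2), the range of $\varphi_K$ has half-length at most $H_K:=\sum_{j\in K}h_j$. By (5), $w_J-w_Kw_L$ is a covariance of absolute value at most $H_KH_L$. Hence

$$|w_J-\varphi_J|\le H_KH_L+|w_K-\varphi_K|+|w_L-\varphi_L|.$$

Summing over the tree gives $|w_P-\varphi|\le\sum_{i<j}h_ih_j$, which proves (15).

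Return to the original box. Relabel so that the pair $\{1,2\}$ attains $G$ and $M_p=\min_{j\ge3}M_j$. Put $R:=M_3+\dots+M_{p-1}$. Then $M_p\le R/(p-3)$, and the arithmetic–geometric mean inequality gives

$$G\le h_1h_2\Big(\frac R{p-3}\Big)^{p-2}.\tag{16}$$

We construct one sign vector $s$ whose term has a large error. Choose $s_1,s_2$ so that

$$s_1(y_1-m_1)\cdot s_2(y_2-m_2)\le0.\tag{17}$$

Reversing both signs preserves (17). We may therefore assume that $M_0:=\max_{x\in B}(s_1x_1+s_2x_2)\ge h_1+h_2$. For $3\le j<p$, choose $s_j$ so that $\max_{x\in B}s_jx_j=M_j$.

The form $\sum_{j<p}s_jx_j$ now has maximum $N:=M_0+R$. If its value at $y$ is below $-0.9N$, reverse all of $s_1,\dots,s_{p-1}$. In either case, the resulting form has a maximum $\beta'\ge0.9N$, and its value at $y$ is at least $-0.9\beta'$. Finally, choose $s_p$ so that $\chi(s)=-1$.

Let $[\alpha,\beta]$ be the range of $s\cdot x$ over $B$, and let $\theta:=s\cdot y$. Since $M_p\le N/197\le0.006\beta'$, we have

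$$\beta\ge0.994\beta'\ge0.89N,\qquad\theta\ge-0.906\beta'\ge-0.92\beta .$$

By (17), after exchanging the indices $1$ and $2$ if necessary, $\theta-\alpha\ge h_1$ and $\beta-\theta\ge h_2$. Put $a:=\theta-h_1/100$. Then $a\ge\alpha$, and $a\ge-0.94\beta$ because $h_1\le N$.

At $\theta$, the chord of $x^p$ over $[a,\beta]$ exceeds $\theta^p$ by $(\theta-a)(\beta-\theta)$ times the second divided difference of $x^p$ at $a,\theta,\beta$. Let $q(x):=1+x+\dots+x^{p-1}$. By the mean value theorem, this divided difference equals $\beta^{p-2}q'(\xi)$ for some $\xi\in[-0.94,1]$. We have $q'\ge1$ on $[0,1]$, and on $[-0.94,0]$

$$q'(x)=\frac{1-px^{p-1}+(p-1)x^p}{(1-x)^2}\ge\frac{1-2p\,(0.94)^{p-1}}4\ge\frac18 .$$

Thus $-x^p$ exceeds its convex envelope at $\theta$ by at least $h_1h_2(0.89R)^{p-2}/800$.

All terms of (6) have nonnegative error. Retaining those for $s$ and $-s$ and using (16), we obtain

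$$\varphi(y)-\underline\varphi_{\mathtt{Expo}}(y)\ge\frac{\big(0.89(p-3)\big)^{p-2}}{400\cdot2^p\,p!}\,G .$$

For $p\ge200$ we have $(p-3)^{p-2}\ge p^{p-2}/21$ and $p!\le e\,p^{p+1/2}e^{-p}$. The right side is therefore at least

$$\frac{(0.89e/2)^p}{4200\,e\,(0.89)^2\,p^{9/2}}\binom p2G\ \ge\ \frac{1.2^{\,p}}{10^4\,p^{9/2}}\binom p2G .$$

Now apply (15). The factor in the theorem exceeds $1$ at $p=200$ and increases from there on. □

Our arguments do not decide the comparison of `rAI` with `Expo` for $4\le p<200$. We propose the following, without proof.

**CONJECTURE.** *For every $p\ge4$, every box and every grouping, $\underline\varphi_{\mathtt{rAI}}\ge\underline\varphi_{\mathtt{Expo}}$.*

## 4. Conclusions

Recursive arithmetic intervals give an envelope exactly when each of the two final factors is a single variable, a product of variables that each have a zero bound, or a product of variables with symmetric bounds. In all other cases, Theorem 1 estimates the loss from both sides. For $p\ge4$, arithmetic intervals give an envelope only when the origin is a vertex of the box, and the two transformation schemes never give one. On nonnegative boxes, a closed formula based on the logarithmic transformation approximates the convex envelope within a factor that depends on the bound ratios alone.
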